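# AN EXACT CRITERION FOR WEAK CONVERGENCE OF CYCLIC MANN SCHEMES WITH REPETITION BUDGETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic modified Mann scheme for $N$ strictly asymptotically pseudocontractive mappings, allowing the mapping of turn $t$ to be used between $1$ and $b_t$ times. We keep the usual hypotheses: a common fixed point, summable asymptotic constants, and $k+\epsilon\le\alpha_n\le1-\epsilon$. We determine exactly which budgets $\{b_t\}$ make all such iterations converge weakly. The criterion is the same for strict pseudocontractions without powers. Two mappings may be repeated at will. For $N\ge3$, every budget tending to infinity, however slowly, admits a weakly divergent iteration in $\ell^2$ with nonexpansive mappings and constant $\alpha_n$. For $N\ge4$, the budgets that guarantee convergence do not form a Borel set.

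**Keywords:** strictly asymptotically pseudocontractive mapping, cyclic algorithm, unbounded gaps, common fixed point, weak convergence.

**Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $F(T)$ for the fixed point set of $T$, $P_K$ for the metric projection onto $K$, and $\rightharpoonup$ for weak convergence. Fix $k\in[0,1)$ and put $\mu=(1-k)/2$. Three classes of mappings $T:C\to C$ will occur.

(1) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Then $(I+T)/2$ is *firmly nonexpansive*.

(2) $T$ is a *$k$-strict pseudocontraction* if, for all $x,y\in C$,
$$\langle (x-Tx)-(y-Ty),x-y\rangle\ge\mu\|(x-Tx)-(y-Ty)\|^2. \tag{1.1}$$

(3) $T$ is *$k$-strictly asymptotically pseudocontractive* if there are $r_n\ge0$ with $r_n\to0$ such that, for all $x,y\in C$ and $n\ge1$,
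$$\|T^nx-T^ny\|^2\le(1+r_n)^2\|x-y\|^2+k\|(x-T^nx)-(y-T^ny)\|^2. \tag{1.2}$$

When $r_n=0$, (1.2) is (1.1) for $T^n$.

**Remark 1.1** ([11, 13]). In classes (2) and (3), $F(T)$ is closed and convex, and $I-T$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. In class (3), all powers of $T$ have a common Lipschitz constant $L$. In class (2), if $F(T)\ne\emptyset$, Mann's iteration $y_{n+1}=y_n-\mu(y_n-Ty_n)$ converges weakly to a fixed point.

Let $T_0,\dots,T_{N-1}$ take turns cyclically. Turn $t=0,1,\dots$ consists of $\ell_t\ge1$ consecutive steps with $T_{t\bmod N}$. Let $i(n)$ be the index used at step $n$, and put $s(n)=\#\{n'\le n:i(n')=i(n)\}$. Starting from $x_0\in C$, we consider
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i(n)}^{s(n)}x_n \tag{1.3}$$
and
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{i(n)}x_n. \tag{1.4}$$
When treating (1.4), we read $s(n)$ as $1$ and $r_n$ as $0$. The *standard hypotheses* are:

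- $F=\bigcap_iF(T_i)\neq\emptyset$, and $k+\epsilon\le\alpha_n\le1-\epsilon$ for some $\epsilon>0$;
- in (1.3), the $T_i$ satisfy (1.2) with $\sum r_n<\infty$;
- in (1.4), the $T_i$ satisfy (1.1).

Turns of length one were treated by Acedo and Xu for (1.4) and by Saluja for (1.3).

**Theorem 1.2** ([1, 14]). *Under the standard hypotheses, if $\ell_t=1$ for all $t$, then $\{x_n\}$ converges weakly to a point of $F$.*

The proofs depend on every mapping returning after a bounded number of steps, a condition going back to Browder [4]. Amemiya and Ando [2] removed this condition for finitely many linear projections; see [8] for recent linear results. For nonlinear mappings, weak convergence in arbitrary order is known for two firmly nonexpansive mappings and for three metric projections; see [3, 5, 6, 7]. Tseng [15] allowed gaps of moderate growth and obtained one weak cluster point in $F$.

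We ask exactly how long the turns in Theorem 1.2 may be. A *budget* is a sequence $b=\{b_t\}$ of positive integers. An iteration *respects* $b$ if $\ell_t\le b_t$ for all $t$. This describes, for example, inner loops with arbitrary stopping rules and prescribed caps.

**Definition 1.3.** An infinite set $\Lambda$ of nonnegative integers is *revolving* if, for any two consecutive elements $j<j'$ of $\Lambda$, infinitely many elements of $\Lambda$ are congruent modulo $N$ to none of $j,j+1,\dots,j'$. A budget *revolves* if there are a revolving set $\Lambda$ and integers $t_m\to\infty$ such that
$$\lim_{m\to\infty}b_{t_m+j}=\infty\qquad\text{for every }j\in\Lambda. \tag{1.5}$$

We prove that a budget guarantees weak convergence under the standard hypotheses if and only if it does not revolve.

Four lemmas are needed. The first two address a difficulty specific to (1.3). A turn of length one controls only $x_n-T^sx_n$ for a single exponent, and the next exponent may be used at a distant point.

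**Lemma 1.4.** *Let $K\subset H$ be closed and convex with $0\in K$. Let $V:K\to K$ be a bijection with $V0=0$ such that $V$ and $V^{-1}$ are $k$-strict pseudocontractions. If $p\in H$ satisfies $\langle y-Vy,y-p\rangle\ge0$ for all $y\in K$, then $x-P_{F(V)}x\perp p$ for all $x\in K$.*

*Proof.* Let $A^\pm$ be the set of $p$ with $\langle y-V^{\pm1}y,y-p\rangle\ge0$ on $K$. Both sets contain $F(V)$. For $p\in A^-$, substituting $Vy$ for $y$ gives $\langle y-Vy,y-p\rangle\le\|y-Vy\|^2$. With $f=P_{F(V)}x$ and $q=x-f$, it follows that
$$\pm\langle y-Vy,p-f\rangle\le\|y-Vy\|^2\qquad(y\in K,\ p\in A^\pm). \tag{1.6}$$

For $0<\tau<1$, start the iteration of Remark 1.1 for $V$ at $y_0=f+\tau q$, and write its weak limit as $f+\tau h_\tau\in F(V)$. By (1.1), $\|h_\tau\|\le\|q\|$ and $\mu^2\sum\|y_n-Vy_n\|^2\le\tau^2\|q\|^2$. Summing (1.6) along the iteration gives
$$\pm\langle q-h_\tau,p-f\rangle\le\tau\|q\|^2/\mu\qquad(p\in A^\pm).$$

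Let $h$ be a weak cluster point of $h_\tau$ as $\tau\to0$. Then $q-h$ is orthogonal to $F(V)-f$, and hence to $h$. The projection inequality gives $\langle q,h_\tau\rangle\le0$, so $\|h\|^2=\langle q,h\rangle\le0$. Thus $\pm\langle q,p-f\rangle\le0$ on $A^\pm$.

Exchanging $V$ and $V^{-1}$ gives the reverse inequalities. Hence $\langle q,p-f\rangle=0$ on $A^+$. Since $0\in A^+$, the lemma follows. □

**Lemma 1.5.** *Let $T$ satisfy (1.2), with $0\in F(T)$. Let $r\ge1$, $G=r!$ and $s_m\to\infty$. For $1\le j\le G$, let $x_{j,m}\in C$ satisfy*
$$\|x_{j,m}\|\le B,\qquad x_{j,m}\rightharpoonup w_j,\qquad x_{j,m}-T^{s_m+j}x_{j,m}\to0\quad(m\to\infty).$$

(i) *Each $w_j$ belongs to $F(T)+F(T)^\perp$.*

(ii) *If $z\in C$ and $\|w_j-z\|\le\delta$ for all $j$, then*
$$\|z-Tz\|\le(1+L+2/\mu)(\delta+B/\sqrt r).$$

*Proof.* Take the ultrapowers $\tilde C\subset\tilde H$ along a free ultrafilter $\mathcal U$. The orthogonal projection $\pi:\tilde H\to H$ is the weak limit along $\mathcal U$. Every sequence of exponents $n_m$ induces a mapping $(y_m)\mapsto(T^{n_m}y_m)$ of $\tilde C$. These mappings commute, and they satisfy (1.1) when $n_m\to\infty$.

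Let $\tilde T$ and $U_j$ correspond to the exponents $1$ and $s_m+j$. The set $R_j=F(U_j)$ is closed and convex, and it contains $F(T)$ and $\xi_j=(x_{j,m})$. The mapping $\tilde T$ is a bijection of $R_j$, and on $R_j$ we have $\tilde T^n=U_{j+n}$ for every $n\in\mathbb Z$. So Lemma 1.4 applies to all these powers. Demiclosedness for $T^n$ gives $\pi F(\tilde T^n)\subset F(T^n)$ for $n\ge1$.

Lemma 1.4 for $\tilde T|_{R_j}$ gives $\xi_j=f+q$ with $\tilde Tf=f$ and $q\perp F(T)$. Applying $\pi$ proves (i).

For (ii), put $V_l=\tilde T^G|_{R_l}$, $f_l=P_{F(V_l)}\xi_l$ and $q_l=\xi_l-f_l$. Then $\|q_l\|\le B$. For distinct $j,l\le r$, the strict pseudocontraction $U_j^{G/|j-l|}$ fixes $R_j$ pointwise and agrees on $R_l$ with $V_l$ or $V_l^{-1}$. By (1.1) and Lemma 1.4, $q_l\perp R_j$, and so $q_l\perp q_j$. Therefore
$$p=\frac1r\sum_{l=1}^r\pi f_l\in F(T^G),\qquad \|p-z\|\le\delta':=\delta+B/\sqrt r.$$

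Choose $j\le G$ such that $s_m+j\equiv1\pmod G$ for $\mathcal U$-almost all $m$. Then $U_jp=Tp$, and (1.1) gives
$$\mu\|p-Tp\|^2\le\langle p-Tp,p-\xi_j\rangle=\langle p-Tp,p-w_j\rangle.$$
Hence $\|p-Tp\|\le2\delta'/\mu$, which implies (ii). □

The next two lemmas provide the geometry of the divergent iterations. A *pattern* consists of a finite set $D$ of colours, proper subsets $J_l\subsetneq D$, and colours $c_l\in J_l\cap J_{l+1}$ for $l\ge0$, such that every colour equals $c_l$ for infinitely many $l$.

**Lemma 1.6.** *For every pattern there is a weakly null sequence $\{u_l\}$ in a separable Hilbert space, with $u_0=0\ne u_1$, having the following properties.*

(a) *$\langle u_{j+1}-u_j,u_l\rangle\ge0$ whenever $l>j$ or $c_j\in J_l$.*

(b) *For all $K\ge1$ and $\delta>0$ we can write $-u_K=\sum_{c\in D}d_c$, where $|\langle d_c,u_K\rangle|\le\|u_K\|^2$ for all $c$, and $|\langle d_c,u_l\rangle|\le\delta$ whenever $c\in J_l$.*

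*Proof.* In $L^2(0,\infty)$ let $v_p(x)=\sqrt{2p-1}\,e^{-px}$ for $p\ge1$. Then $v_p\rightharpoonup0$ and
$$\langle v_p,v_q\rangle=\frac{\sqrt{(2p-1)(2q-1)}}{p+q}\in(0,1).$$
Choose $\sqrt{1-1/(4p^2)}<\theta_p<1$, and put
$$\Delta_p=\theta_pv_{p+1}-v_p,\qquad\Gamma_p=(1-\theta_p)v_{p+1},\qquad\Gamma_0=v_1.$$
The choice of $\theta_p$ gives $\langle\Delta_p,v_q\rangle>0$ for $q\ge p$. The compact set $Q_q=v_q+[0,1]\Delta_q+[0,1]\Gamma_q$ consists of nonzero nonnegative combinations of $v_q$ and $v_{q+1}$. Hence there are numbers $1\ge\gamma_q\downarrow0$, all positive, such that
$$\langle\Delta_p,y\rangle\ge|D|\gamma_q,\qquad\langle\Gamma_p,y\rangle\ge\gamma_q\qquad(y\in Q_q,\ p\le q). \tag{1.7}$$

We work in $L^2\oplus\ell^2$, where $\ell^2$ has basis $\{e_l\}$. Fix $\bar c_l\in D\setminus J_l$. Put $l_1=1$, $\rho_1=\gamma_1/2$ and $u_1=v_1+\rho_1e_1$.

At stage $p$, suppose that $u_1,\dots,u_{l_p}$ are defined. Suppose also that the $\ell^2$-part of each $u_l$ is $\rho_le_l$, with $\rho_l>0$, plus a combination of earlier basis vectors, and that
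$$u_{l_p}=v_p+\rho_{l_p}e_{l_p},\qquad\rho_{l_p}\le\gamma_p/2.$$
By triangularity there are unique bounded linear maps $Z_{p,c}$ into $\operatorname{span}(e_1,\dots,e_{l_p})$ such that $S_{p,c}=|D|^{-1}I+Z_{p,c}$ satisfies
$$\langle S_{p,c}y,u_l\rangle=\begin{cases}\langle y,u_l\rangle,&c=\bar c_l,\\0,&c\ne\bar c_l\end{cases}\qquad(l\le l_p). \tag{1.8}$$
Summing over $c$ shows that $\sum_cZ_{p,c}=0$. Put
$$C_p=\max\{1,\|Z_{p',c}\|:p'\le p,\ c\in D\},\qquad\eta_p=\gamma_p/(2C_p).$$

Take an integer $M\ge4|D|C_p/\eta_p$. Choose $l_{p+1}$ so that $[l_p,l_{p+1})$ splits into $M$ intervals, each containing every colour. In each interval mark one index of each colour. Let $\chi_j$ be $1$ at marked indices and $0$ elsewhere.

Choose weights $\tau_j>0$ on $[l_p,l_{p+1})$ with sum $1$ and $\tau_{l_p}=1/2$. For $l_p<l\le l_{p+1}$, take $\rho_l>0$ no larger than $\eta_p/2$, $\gamma_{p+1}/2$ and all these weights. For $l_p\le j<l_{p+1}$ define
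$$u_{j+1}-u_j=\frac{\chi_j}{M}S_{p,c_j}\Delta_p+\big(\tau_j\Gamma_p+\rho_{j+1}e_{j+1}-\rho_je_j\big). \tag{1.9}$$

The $Z$-terms cancel over each of the $M$ intervals, and $\|\Delta_p\|\le2$. So the induction continues, and each new vector has its $L^2$-part in $Q_p$ and an $\ell^2$-part of norm at most $\eta_p$. In particular $u_l\rightharpoonup0$.

To prove (a), let $l_p\le j<l_{p+1}$. If $l>l_p$, then $u_l$ was created at a stage $q\ge p$. By (1.7),
$$\langle S_{p,c_j}\Delta_p,u_l\rangle\ge\gamma_q-2C_p\eta_q\ge0,$$
and the bracket in (1.9) contributes at least $\tau_j(\gamma_q-2\eta_q)\ge0$.

If $l\le l_p$, the hypothesis of (a) says that $c_j\in J_l$, so the first term contributes $0$ by (1.8). The bracket contributes $\tau_j\langle\Gamma_p,u_l\rangle\ge0$, except when $j=l=l_p$. In that case it contributes at least $\gamma_p/2-\rho_{l_p}^2\ge0$.

For $j=0$, the cases $l\le1$ are trivial, and otherwise $\langle u_1,u_l\rangle\ge\gamma_q-\eta_q\ge0$.

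For (b), take $d_c=-S_{p,c}u_K$ with $l_p\ge K$. Formula (1.8) handles $l\le l_p$. For $l>l_p$,
$$|\langle d_c,u_l\rangle|\le|\langle u_K,u_l\rangle|+C_p\eta_p\|u_K\|,$$
which is at most $\delta$ when $p$ is large. □

**Lemma 1.7.** *For every pattern there are orthogonal nonzero vectors $g,v$ in a separable Hilbert space, and uniformly bounded finite sequences $w_0^m,\dots,w_{K_m}^m$ for $m\ge1$, called rounds, with $K_m\ge2$ and $c_{K_m-1}=c_0$, such that:*

(i) *$w_0^m$ is a positive multiple of $g$, $w_{K_m}^m=w_0^{m+1}$, and $\langle w_1^m,v\rangle=\|v\|^2$;*

(ii) *$\langle w_{j+1}^m-w_j^m,g\rangle\ge0$;*

(iii) *$\langle w_{j+1}^m-w_j^m,w_l^{m'}\rangle\ge0$ if $c_j\in J_l$ and $(m',l)$ is lexicographically later than $(m,j)$.*

*Proof.* We first build closed paths $a_0^m,\dots,a_{K_m}^m$. Path $m$ begins with $u_0,\dots,u_K$. Take the vectors $d_c$ of Lemma 1.6(b) with $\delta=2^{-m}$, and mark indices in the next $M$ intervals as before. Add $d_{c_j}/M$ at marked indices and $0$ at the others. This returns the path to $0$. Append zero steps until the last step has colour $c_0$.

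Call the points after $u_K$ *return points*. Their distance from the segment $[0,u_K]$ is at most $\delta_m=M^{-1}\sum_c\|d_c\|$, while the length of the path does not depend on $M$. Since $u_K\rightharpoonup0$, we can choose first $K$ and then $M$ so large that:

- $\delta_m\le1$, and $\delta_m$ times the length of path $m$ is at most $1$;
- $|\langle a^{m'}_{j+1}-a^{m'}_j,a\rangle|\le2^{-m'}/K_{m'}$ for every return point $a$ of path $m$ and every step of a path $m'<m$.

Let $\varepsilon_j^m$ be the supremum of the negative parts of $\langle a_{j+1}^m-a_j^m,a_l^{m'}\rangle$ over $m'>m$ and $l$ with $c_j\in J_l$. Define $\bar\varepsilon_j^m$ in the same way over $m'=m$ and $l>j$. Lemma 1.6 and the two conditions above give
$$\sum_j\varepsilon_j^m\le(1+|D|)2^{-m},\qquad\sum_j\bar\varepsilon_j^m\le1+|D|\sup_l\|u_l\|^2.$$

Adjoin orthonormal vectors $g,g_1,g_2,\dots$ and put
$$w_l^m=a_l^m+\beta_l^mg+\bar\beta_l^mg_m.$$
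Here $\beta_l^m$ is $1$ plus the sum of $\varepsilon^{m'}_j$ over all $(m',j)$ earlier than $(m,l)$. Also $\bar\beta_l^m=1+\sum_{j<l}\bar\varepsilon_j^m$ for $0<l<K_m$, and $\bar\beta_l^m=0$ at both ends.

These coefficients are bounded, and (i) and (ii) hold with $v=u_1$. In (iii), the $g$-coordinate compensates for the negative part when $m'>m$. The $g_m$-coordinate does so when $m'=m$ and $l<K_m$. The remaining case follows from (i) and (ii). □

## 2. MAIN RESULTS

**Theorem 2.1.** *Suppose that the budget $b$ does not revolve. Under the standard hypotheses, every iteration (1.3) or (1.4) respecting $b$ converges weakly to a point of $F$.*

*Proof.* Write $F_i=F(T_i)$, and place the origin at an arbitrary point of $F$. Expanding the square of a convex combination, as in [14], gives
$$\|x_{n+1}-p\|^2\le(1+r_{s(n)})^2\|x_n-p\|^2-\epsilon^2\|x_n-T_{i(n)}^{s(n)}x_n\|^2\qquad(p\in F_{i(n)}). \tag{2.1}$$
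In (1.3) each exponent occurs $N$ times, so $\sum r_{s(n)}<\infty$. Hence $\|x_n-p\|$ converges for every $p\in F$, and
$$x_n-T_{i(n)}^{s(n)}x_n\to0,\qquad x_{n+1}-x_n\to0. \tag{2.2}$$
By Opial's lemma, it suffices to show that $x_{n_m}\rightharpoonup w$ implies $w\in F$.

Let step $n_m$ belong to turn $t_m$, and regard that turn as starting at $n_m$. After a diagonal extraction, the following hold for every $j\ge0$:

- the index $i_j=(t_m+j)\bmod N$ is independent of $m$;
- the first iterate of turn $t_m+j$ converges weakly to some $w_j$, with $w_0=w$;
- the length of that turn is eventually constant or tends to infinity.

Let $\Lambda$ be the set of $j$ for which the length tends to infinity. If $j\notin\Lambda$, then $w_{j+1}=w_j$ by (2.2).

By Lemma 1.5(i), or by demiclosedness in the case of (1.4),
$$w_j\in F_{i_j}+F_{i_j}^\perp\qquad(j\ge0). \tag{2.3}$$
Along steps with $i(n)=i(n+1)=i$, (2.2) and the uniform Lipschitz bound give $x_n-T_ix_n\to0$. Thus $w_j,w_{j+1}\in F_{i_j}$ whenever the limiting length is at least $2$.

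Let $j\in\Lambda$. Apply (2.1) throughout turn $t_m+j$, and use the convergence of $\|x_n\|$. This gives $\langle w_{j+1}-w_j,p\rangle\ge0$ for $p\in F_{i_j}$. Both endpoints lie in $F_{i_j}$, so
$$\langle w_{j+1}-w_j,p\rangle\ge0\qquad(p\in F_{i_j}+F_{i_j}^\perp). \tag{2.4}$$
Taking $p=w_j$ shows that the bounded sequence $\|w_j\|$ is nondecreasing.

We claim that $\{w_j\}$ converges in norm. This is clear if $\Lambda$ is finite. Otherwise let $D$ be the set of indices equal to $i_j$ for infinitely many $j\in\Lambda$. No tail of $\Lambda$ is revolving. Hence there are arbitrarily large consecutive elements $j<j'$ of $\Lambda$ with $D\subset\{i_j,\dots,i_{j'}\}$.

For such a pair, the point $p=w_{j+1}=\dots=w_{j'}$ lies in $F_i+F_i^\perp$ for every $i\in D$. If $j$ is large, all later nonzero increments have their index in $D$. Summing (2.4) gives $\langle w_l-p,p\rangle\ge0$, that is,
$$\|w_l-w_{j'}\|^2\le\|w_l\|^2-\|w_{j'}\|^2\qquad(l\ge j').$$
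So $w_j\to z$ for some $z\in C$, and $\|w\|\le\|z\|$.

Next, $z\in F_i$ for each $i$. This is immediate if infinitely many $w_j$ lie in $F_i$, which is always so for (1.4). Otherwise all late turns with index $i$ have limiting length $1$. Any fixed number of successive such turns then use consecutive exponents when $m$ is large. Lemma 1.5(ii) applies with $r$ arbitrarily large and $\delta$ arbitrarily small, and gives $T_iz=z$.

The origin was an arbitrary point of $F$, and $z$ does not depend on that choice. Thus $\|w-p\|\le\|z-p\|$ for every $p\in F$. Taking $p=z$ gives $w=z\in F$. □

**Theorem 2.2.** *Suppose that $b$ revolves, and let $\alpha\ne\alpha'$ belong to $(0,1)$. For each of the schemes (1.3) and (1.4), there are nonexpansive mappings $T_0,\dots,T_{N-1}$ of $\ell^2$ fixing $0$, and an iteration respecting $b$ with $\alpha_n\in\{\alpha,\alpha'\}$, that does not converge weakly. If $b_t\ge2$ for all large $t$, one can take $\alpha_n\equiv\alpha$.*

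*Proof.* Take $\Lambda=\{j_0<j_1<\cdots\}$ and times as in (1.5). After passing to a subsequence and translating, we may assume that these times are multiples of $N$. After deleting finitely many elements, each residue in $D=\Lambda\bmod N$ occurs infinitely often in $\Lambda$.

Put $c_l=j_l\bmod N$ and $J_0=\{c_0\}$. For $l\ge1$, let $J_l$ consist of the residues in $D$ represented in $[j_{l-1},j_l]$. By Definition 1.3, this is a pattern and $N\ge3$. Take the rounds of Lemma 1.7. Fix $R>\sup\|w_l^m\|$ and $\delta\in(0,1)$, and put $\lambda=1-\alpha$.

We construct the mappings together with an approximate orbit whose errors sum to $O(\delta)$. Constants in $O(\cdot)$ depend only on $R,N,\alpha,\alpha'$. A *new* vector is one adjoined orthogonally to all the others. Only countably many are used, so the final space is isometric to $\ell^2$.

*Step 1: moves.* Put $y_l^m=w_l^m+h_l^m$, where the $h_l^m$ are new vectors chosen so that $\|y_l^m\|=R$. Give the edge from $y=y_l^m$ to $y'=y_{l+1}^m$ the colour $c_l$. For this edge, let $o=(y+y')/2$ and $e=(y'-y)/2$, and take a new vector $f$ with $\|f\|=\|e\|$. With $\varphi=\pi/P$, put
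$$\zeta_a=o+\cos^a\!\varphi\,\big(-\cos(a\varphi)e+\sin(a\varphi)f\big),\qquad0\le a\le P.$$
Then $\zeta_0=y$ and $\|\zeta_a\|\le R$. Since $\cos^P(\pi/P)\to1$, we can choose the integers $P\ge3$ so that the sum of $\|\zeta_P-y'\|$ over all edges is at most $\delta$.

Call each segment $[\zeta_a,\zeta_{a+1}]$ a *move*. Its unit direction is
$$\nu=\|e\|^{-1}\big(\sin((a+1)\varphi)e+\cos((a+1)\varphi)f\big).$$
As $o\perp e,f$, we have
$$\langle\nu,\zeta_{a'}\rangle=\|e\|\cos^{a'}\!\varphi\,\sin((a'-a-1)\varphi).$$
This is zero for $a'=a+1$ and nonnegative for larger $a'$. Moreover, the coefficient of $e$ in $\nu$ is nonnegative, and every move of this edge lies in $[y,y']+\mathbb Rf$.

Number all moves consecutively by $q=1,2,\dots$. By these observations and Lemma 1.7, if move $q$ has colour $c$, then
$$\langle\nu_q,x\rangle\ge0 \tag{2.5}$$
for $x=g$, for $x$ on any later move of colour $c$, and for every later vertex $x=y_l^m$ with $c\in J_l$.

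*Step 2: speeds and times.* Put $E_m=\lceil2^m/\delta\rceil$. Choose alternately speeds $\kappa_q\in(0,1]$ and integers $M_q\ge1$ with $\kappa_{q+1}\le\kappa_q/2$ and
$$R(1-\lambda+\lambda e^{-\kappa_q/2})^{M_q}\le2^{-q}\delta,\qquad4R\kappa_{q+1}(M_q+N)\le2^{-q}\delta. \tag{2.6}$$
If $q$ is the first move of round $m$, require also
$$8R\kappa_qE_m\le2^{-m}\delta. \tag{2.7}$$

Now choose successively a large time $t=t^{(m)}$ from (1.5) for each round. Round $m$ occupies the turns from $t+j_0$ to $t+j_{K_m-1}$. Turn $t+j_l$ has length $\sum M_q$, the sum being over the moves from $y_l^m$ to $y_{l+1}^m$. All other turns have length $1$. These lengths were fixed before $t$, so they respect $b$ when $t$ is large.

Put $\sigma_m=t/N$ for (1.3), and $\sigma_m=1$ for (1.4). For large $t$ we have $\sigma_m\ge\max(1,\sigma_{m-1})$. Also $s(n)/\sigma_m\le2$ up to the end of round $m$, and $s(n)/\sigma_m\ge1/2$ during that round. Step 5 will impose further lower bounds on $t$, depending only on earlier choices.

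*Step 3: the mappings.* The orbit must survive the long cyclic interval before round $m$ and reach $y_0^m$ just as the round begins. We arrange this by a chain of rotations of increasing speed.

Choose $d\ge2$ with $t^{2/3}\le2^dE_m<2t^{2/3}$. Put $h_0=h_0^m$ and $h_d=h^{m-1}_{K_{m-1}}$; these have equal norms. Adjoin new vectors $h_1,\dots,h_{d-1}$ of that norm. For $m=1$, take $h_d$ new as well. The spaces $Y_m=\operatorname{span}(h_0,\dots,h_d)$ are mutually orthogonal.

For $1\le a\le d$, put $\vartheta_a=\pi/(2^{a+1}E_m)$ and $\Pi_a=\operatorname{span}(h_a,h_{a-1})$. Define skew-adjoint operators by
$$B_ah_a=\vartheta_ah_{a-1},\qquad B_ah_{a-1}=-\vartheta_ah_a,\qquad B_a|_{\Pi_a^\perp}=0.$$
With $\lambda'=1-\alpha'$, let $G',G''$ solve
$$\lambda G'+\lambda G''=\sum_{d-a\text{ odd}}B_a,\qquad\lambda G'+\lambda'G''=\sum_{d-a\text{ even}}B_a. \tag{2.8}$$

Let $c'=c_0+1$ and $c''=c_0+2$ modulo $N$; neither equals $c_0$. Put $G_{m,c'}=G'$, $G_{m,c''}=G''$, and $G_{m,i}=0$ for all other $i$. Writing $m(q)$ for the round of move $q$, define
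$$A_ix=\sum_{q\text{ of colour }i}\frac{\kappa_q}{\sigma_{m(q)}}\min\{\langle x,\nu_q\rangle,0\}\,\nu_q-\sum_m\frac{G_{m,i}x}{\sigma_m}. \tag{2.9}$$

Each $A_i$ is Lipschitz and monotone, and $A_i0=0$. Let $T_i$ be the time-one map of $\dot x=-A_ix$. It is nonexpansive and fixes $0$. By monotonicity, every $C^1$ curve $\gamma$ satisfies
$$\|T_i^s\gamma(0)-\gamma(s)\|\le\int_0^s\|\dot\gamma(\tau)+A_i\gamma(\tau)\|\,d\tau. \tag{2.10}$$

*Step 4: following a round.* Use $\alpha_n=\alpha$. On move $q$, of colour $i$, the terms of (2.9) belonging to earlier moves vanish by (2.5). The skew part also vanishes: only the first and last edges of a round have components in the spaces $Y_m$, and these edges have colour $c_0$.

Term $q$ alone moves a point along its segment, multiplying the distance to the endpoint by $e^{-s\kappa_q/\sigma_m}$ in time $s$. By (2.10), the later terms cause an error of at most $4R\kappa_{q+1}$ per step. So we follow the Mann steps of term $q$ for $M_q$ steps, and then jump to the endpoint. After the last move of an edge, we jump to the next vertex.

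Between the turns assigned to two successive edges there are fewer than $N$ single steps. During these we remain at the common vertex $y_l^m$, which is orthogonal to all the spaces $Y_{m'}$. Each index used there lies in $J_l$ or outside $D$. Hence the same bound per step follows from (2.5) and (2.10) with a constant curve.

By (2.6), the errors in all rounds sum to at most $3\delta$.

*Step 5: the interval before round $m$.* On $w_0^m+Y_m$, the terms of (2.9) for moves of colours other than $c_0$ vanish, since $\langle\nu_q,g\rangle\ge0$ and $\nu_q\perp Y_m$. Thus
$$T_i^s(w_0^m+y)=w_0^m+e^{(s/\sigma_m)G_{m,i}}y\qquad(y\in Y_m,\ i\ne c_0).$$

Group the consecutive steps with indices $c',c''$ into pairs. A *plain* pair uses the parameters $\alpha,\alpha$, and an *altered* pair uses $\alpha,\alpha'$. All other steps use $\alpha$.

For $y\in\Pi_a$ with $\|y\|\le R$, applying one of $G',G''$ gives a vector of norm $O(\vartheta_a)$. Applying any two gives a vector of norm $O(\vartheta_a^2)$. By Taylor's formula, a pair with exponents $s',s''$ sends $y$ to
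$$y+\Big(\frac{s'}{\sigma_m}\lambda G'+\frac{s''}{\sigma_m}\lambda_*G''\Big)y+O(\vartheta_a^2), \tag{2.11}$$
where $\lambda_*=\lambda$ for a plain pair and $\lambda_*=\lambda'$ for an altered pair.

Reserve the last $\sum_{a=1}^d2^aE_m\le4t^{2/3}$ pairs before the round. Until then, use plain pairs and remain at $w_0^m+h_d$. The first operator in (2.8) annihilates $h_d$. Also $s'-s''$ is a constant independent of $t$, and it is zero for (1.4). The accumulated error is therefore
$$O\big(t\vartheta_d|s'-s''|/\sigma_m+t\vartheta_d^2\big).$$
This tends to $0$ as $t\to\infty$, because $\vartheta_d=O(t^{-2/3})$. A possible unpaired step at time zero adds $O(\vartheta_d)$.

Then, for $a=d,d-1,\dots,1$, use $2^aE_m$ pairs. They are altered if $d-a$ is even and plain otherwise. At each pair replace $y$ by $e^{B_a}y$. This follows the quarter circle from $h_a$ to $h_{a-1}$.

For large $t$, both exponent ratios in these pairs are $1+O(t^{-1/3})$. By (2.8) and (2.11), the error per pair is $O(t^{-1/3}\vartheta_a+\vartheta_a^2)$. The total is
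$$O(dt^{-1/3}+1/E_m),\qquad d=O(\log t).$$
We choose $t$ so large that the errors from all pairs in the interval sum to $O(2^{-m}\delta)$.

Steps with indices outside $\{c_0,c',c''\}$ fix the approximate orbit exactly. Consider a step with index $c_0$. The only moves with directions not orthogonal to $Y_m$ belong to the last edge of round $m-1$ or the first edge of round $m$.

The former terms vanish, because the $h_d$-coordinate is nonnegative at all points reached between pairs. The latter vanish until the last quarter circle. On it, (2.10) and (2.7) bound the sum of the errors of the $2E_m$ steps by $2^{-m}\delta$. The approximate orbit thus reaches $y_0^m$ at the start of round $m$.

*Step 6: conclusion.* Start the true orbit at the initial point of the approximate one. Every Mann step is nonexpansive, so at the vertices the two orbits differ by at most the sum of the errors, which is $O(\delta)$. But
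$$\langle y_0^m,v\rangle=0,\qquad\langle y_1^m,v\rangle=\|v\|^2\qquad(m\ge1).$$
For small $\delta$, the sequence $\langle x_n,v\rangle$ therefore diverges.

Finally, suppose that $b_t\ge2$ eventually. In an altered pair, perform the step with index $c''$ twice, always using $\alpha$, and put $\lambda'=2\lambda$ in (2.8). Formula (2.11) then holds with $s''$ the mean of the two exponents. Only $O(t^{2/3})$ steps are added, all within the reserved pairs, so every estimate is unchanged. □

**Theorem 2.3.** *For $N\ge1$ and a budget $b$, the following are equivalent.*

(a) *The budget $b$ does not revolve.*

(b) *Under the standard hypotheses, every iteration (1.3) respecting $b$, in any Hilbert space, converges weakly to a common fixed point.*

(c) *The same holds for (1.4).*

*The equivalence remains true if (b) and (c) are restricted to nonexpansive mappings of $\ell^2$.*

*Proof.* Nonexpansive mappings satisfy (1.1), and (1.2) with $r_n=0$. Combine Theorem 2.1 with Theorem 2.2, taking $\alpha,\alpha'\in(k,1)$. □

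We call a budget *safe* if it satisfies these conditions.

**Corollary 2.4.**

(i) *A budget that is unbounded on at most two residue classes modulo $N$ is safe. In particular, every budget is safe for $N\le2$.*

(ii) *For $N=3$, a budget is safe if and only if there is an integer $M$ with $\min(b_t,\dots,b_{t+M})\le M$ for all $t$.*

(iii) *For $N\ge3$, no budget tending to infinity is safe. Divergence occurs with any prescribed constant $\alpha_n\in(0,1)$.*

*Proof.* If at most two residues occur infinitely often in an infinite set $\Lambda$, the interval between any two late consecutive elements represents all of them. So a revolving set has at least three such residues, which proves (i).

Half-lines of integers are revolving for $N\ge3$. For $N=3$ they are the only revolving sets. Assertions (ii) and (iii) follow. □

For larger $N$, the quantifier over infinite sets in Definition 1.3 cannot be replaced by a Borel test, such as a condition on growth, densities or series.

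**Theorem 2.5.** *For $N\ge4$, the safe budgets form a complete coanalytic subset of $\mathbb N^{\mathbb N}$. In particular, they do not form a Borel set.*

*Proof.* The revolving budgets form an analytic set by Definition 1.3. The trees on $\mathbb N$ that have an infinite branch form a complete analytic set [10, Theorem 27.1]. We reduce the latter set continuously to the former.

Define blocks of length $N$, padded on the right with ones:
$$O=(1,1,1,1,\dots),\qquad X_m=(m,1,m,1,\dots),\qquad Y_m=(m,m,m,m,\dots).$$
Number the nonempty finite sequences injectively by positive integers $\#\omega$. For $\omega=(n_1,\dots,n_r)$, put
$$W_m(\omega)=X_m^{\#(n_1)}Y_m\,X_m^{\#(n_1,n_2)}Y_m\cdots X_m^{\#\omega}Y_m,$$
where exponents denote repetition.

Let $\omega_2,\omega_3,\dots$ list every nonempty finite sequence infinitely often. Given a tree $\mathcal T$, form a budget by concatenating, for $m=2,3,\dots$, the word $W_m(\omega_m)O$ if $\omega_m\in\mathcal T$, and $O$ otherwise. This budget depends continuously on $\mathcal T$.

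Suppose that $\mathcal T$ has an infinite branch. Take the starting times of words coding longer and longer initial segments, with $m\to\infty$. Their block types converge to a sequence of $X$'s and $Y$'s containing infinitely many $Y$'s. The positions where the entries tend to infinity represent each of the residues $0,1,2,3$ infinitely often. The interval between two consecutive such positions misses residue $1$ or residue $3$. Hence the budget revolves.

Conversely, suppose that the budget revolves. Take the times in (1.5) to be multiples of $N$, and pass to a subsequence along which the following block types converge. Consecutive elements of a revolving set differ by at most $N-2$, so the limit eventually contains no $O$. It contains infinitely many $Y$'s, since at least three residues recur.

Each finite part of this tail occurs inside a single word $W_m(\omega_m)$. The lengths of its successive complete runs of $X$'s therefore code nodes of $\mathcal T$, each extending the preceding one. These nodes determine an infinite branch. □

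**Remark 2.6.** The case $b_t\equiv1$ of Theorem 2.1 contains the weak convergence theorems of Acedo and Xu [1] and Saluja [14]. For $N=2$ it covers every order using both mappings infinitely often, and so carries the two-mapping results of [6, 7] over to growing powers.

**Remark 2.7.** Take $N=3$ and $\alpha_n=1/2$ in (1.4). Given any $\phi(n)\to\infty$, Corollary 2.4(iii) with a sufficiently slow budget yields a weakly divergent product of three firmly nonexpansive mappings with a common fixed point, in which every late window $[n,n+\phi(n)]$ contains all three indices. Thus bounded gaps cannot be replaced by any bound tending to infinity. In particular, Tseng's conclusion for quasi-cyclic orders [15] cannot be strengthened to weak convergence.

**Remark 2.8.** Theorem 2.3 classifies budgets. For an individual sequence of turn lengths, taking $b_t=\ell_t$ gives a sufficient condition. We do not claim that it is necessary, since Theorem 2.2 is free to shorten turns.

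**Remark 2.9.** Inequalities of type (2.4) between weak limits appear for projections in Borodin and Kopecká [3]. Following a nearly spherical path at rapidly decreasing speeds, as in Steps 1, 2 and 4, is an idea familiar from Hundal's example [9]. Passing a vector along an orthogonal sequence with alternating even and odd groups of operators is a device used by Kopecká and Paszkiewicz [12].
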